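# Convergence of a Reweighted Least-Squares Algorithm over Infinite and Continuous Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the unsmoothed iteratively reweighted least-squares algorithm for the $\ell_1$-penalized least-squares criterion. Fuchs proved that it reaches the optimum for a finite dictionary, provided no iterate has a zero component. We treat any bounded dictionary, finite, countable or continuous, in a separable real or complex Hilbert space. The fitted signal converges in norm from every starting point. The criterion tends to its infimum if the iterates are nonzero almost everywhere. For an analytic dictionary on a connected domain, this need only be assumed of the starting point. The iterates themselves converge in norm if some minimizer has finite relative entropy with respect to each of them. For gridless spectral analysis with regular samples and a constant positive start, they converge weakly to an optimal measure for every observation. The error in the criterion after $k$ steps is then $O(\log k/k)$, which is sharp up to the logarithm.

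**Index Terms**—Continuous dictionaries, convergence of numerical methods, iteratively reweighted least squares, sparse representations, spectral analysis.

## I. INTRODUCTION

A common way to represent a signal $b$ by a few columns of a dictionary $A$ is to minimize

$$f(x)=\tfrac12\|Ax-b\|^2+h\|x\|_1,\qquad h>0. \tag{1}$$

One of the simplest algorithms for this task is

$$x_{k+1}=|X_k|A^*(A|X_k|A^*+hI)^{-1}b,\qquad |X_k|=\operatorname{diag}(|x_k|), \tag{2}$$

known as regularized FOCUSS [2], [3] or as iteratively reweighted least squares (IRLS). Fuchs [1] proved, for a real or complex matrix $A$, that (2) converges to a minimizer of (1) if no iterate has a zero component. The proof is written for a unique minimizer. It shows that the sequence settles on one of finitely many fixed points, and that the nonoptimal ones are repelling. It gives no rate.

Many dictionaries are not finite. Inverse problems lead to countable ones [4]. In spectral analysis, the application considered in [1], the atoms are indexed by a continuous frequency [5], [6]. The fixed points can then form a continuum, along which the sequence might drift forever, and the argument of [1] no longer applies.

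Most later analyses of IRLS add a smoothing parameter to the weights and work in finite dimension [7]–[10]. Straszak and Vishnoi [11] avoid smoothing and obtain complexity bounds for a strongly damped iteration, for basis pursuit with a finite matrix. Related multiplicative algorithms occur in optimal design. Yu [12] treats general criteria on finite design spaces, and Duan, Gao and Ng [13] treat the D-criterion on continuous ones. Chu and Li [14] obtain rates for a class of log-homogeneous problems on a finite simplex, assuming multipliers that never vanish, whereas those of (2) can vanish. Over continuous dictionaries, Chizat [15] proves an $O(\log k/k)$ rate for entropic mirror descent with a small enough step. To our knowledge, the convergence of (2) itself has not been established for infinite dictionaries.

We prove it for every bounded dictionary, with no compactness, regularity or uniqueness assumption. The main tool is a new inequality (Lemma 2): over a period of any length, the residual can move only if the criterion decreases, and the constants do not depend on the dictionary.

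Section II sets up the problem. Section III states and proves the general results. Section IV removes the assumption on zeros for analytic dictionaries and treats spectral analysis. Section V gives two examples that show how sharp the rates are.

## II. PROBLEM FORMULATION

### A. Criterion

Let $H$ be a separable real or complex Hilbert space, and write $\langle u,v\rangle=\Re(u^*v)$. Let $(\Theta,\sigma)$ be a $\sigma$-finite measure space. A *dictionary* is a bounded measurable map $a:\Theta\to H$. For $x\in L^1=L^1(\sigma)$ and $y\in H$, put

$$Ax=\int x\,a,\qquad (A^*y)(\theta)=a(\theta)^*y .$$

Integrals are taken with respect to $\sigma$, and pointwise statements hold almost everywhere. We consider (1) on $L^1$ and denote its infimum by $f_o$. It need not be attained. A matrix corresponds to a finite $\Theta$ with the counting measure.

Suppose that $\|a\|\le\alpha$. Replacing $a,b,x$ by $a/\alpha$, $\alpha b/h$, $\alpha^2x/h$, and $h$ by $1$, multiplies $f$ by $\alpha^2/h^2$ and preserves the iteration. We therefore assume from now on that

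$$h=1,\qquad \|a(\theta)\|\le1 .$$

### B. Optimality Conditions

Let $Q(y)=\langle b,y\rangle-\frac12\|y\|^2$. Expanding the square gives, for all $x$ and $y$,

$$f(x)=Q(y)+\tfrac12\|b-Ax-y\|^2+\int\big(|x|-\Re(\bar x\,A^*y)\big). \tag{3}$$

Hence $f_o\ge Q(y)$ on the closed convex set $Y=\{y:|A^*y|\le1\}$. The unique maximizer of $Q$ on $Y$ is the projection $y_o$ of $b$ onto $Y$. We put $g_o=A^*y_o$. The duality relation $f_o=Q(y_o)$ is standard, and we recover it in Section III-C.

### C. Iterative Algorithm

For a nonnegative weight $d\in L^1$, let $M(d)y=A(d\,A^*y)$. This operator is positive semidefinite, with norm at most $\|d\|_1$. Fix $r\in(0,1]$ and $x_0\in L^1$. Starting from $d_0=|x_0|$, we iterate

$$\begin{aligned} y_k&=(I+M(d_k))^{-1}b, & g_k&=A^*y_k,\\ x_{k+1}&=d_kg_k, & d_{k+1}&=(1-r)d_k+r|x_{k+1}|.\end{aligned} \tag{4}$$

For $r=1$ this is (2). For $r<1$ it is the relaxed version suggested in [1, eq. (9)]. Note that $y_k=b-Ax_{k+1}$ is the residual, and that

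$$d_{k+1}=d_k\exp\lambda_k,\qquad \lambda_k=\log(1+re_k),\qquad e_k=|g_k|-1, \tag{5}$$

where $\lambda_k=-\infty$ is allowed. We fix a number

$$B\ge\max\{1/r,\ \|b\|^2+\|d_0\|_1\}. \tag{6}$$

The letter $C$ denotes positive constants that depend on $B$ only. In particular, they do not depend on $H$, $\Theta$ or $a$.

For nonnegative $w,d\in L^1$, the relative entropy is

$$K(w,d)=\int\Big(w\log\frac wd-w+d\Big)\in[0,\infty]. \tag{7}$$

Finally, the largest one-step shrinkage of the weights, as seen from a point $x\in L^1$, is

$$\Lambda(x)=\sup_k\int|x|\max(-\lambda_k,0). \tag{8}$$

## III. CONVERGENCE ANALYSIS

The following two results hold for every dictionary, every $b$, every $x_0\in L^1$ and every $r\in(0,1]$.

*Proposition 1:*

(a) The sequence $Ax_k$ converges in norm. There is an index $s$ such that $f(x_k)$ tends to the infimum of $f$ over the points $x$ that vanish wherever $d_s$ does.

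(b) If every $d_k$ is positive almost everywhere, then $f(x_k)\to f_o$ and $b-Ax_k\to y_o$.

(c) If $f$ has a minimizer $x_o\in L^1$ with $K(|x_o|,d_k)<\infty$ for each $k$, then $x_k$ converges in $L^1$ to a minimizer, and $\sum_k(f(x_k)-f_o)<\infty$. $\square$

*Proposition 2:* For every $x\in L^1$ and every $k\ge1$,

$$f(x_k)-f_o\le C\,(f(x)-f_o)+(2+\Lambda(x))^C\,\frac{1+K(|x|,d_0)}{k}. \tag{9}$$

$\square$

The proofs follow the entropy $K(|x|,d_k)$ for a suitable comparison point $x$, as is done in [11] and [15]. Each step produces a second-order loss in the entropy balance, and there is no small step size to absorb it. We therefore cut time into blocks and split $\lambda_k$ into its mean over a block and a fluctuation. The means telescope and are controlled by the entropy itself. The fluctuations are controlled by induction on the length of the period.

*Comments:* For a finite dictionary, a minimizer exists and the entropy in (c) is finite when no iterate has a zero component. Thus (c) contains the Proposition of [1], real or complex, without uniqueness.

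The same holds for a countable dictionary whose atoms tend weakly to zero, as in [4]. Indeed, a minimizer then exists by weak-* compactness in $\ell_1$, and by (21) below it is supported on the finite set $\{|g_o|=1\}$.

If $r<1$, the assumption of (b) reduces to $d_0>0$.

### A. Descent Property

Let $\Phi(x,d)=\frac12\|Ax-b\|^2+\frac12\int(|x|^2/d+d)$, with $0/0=0$. Put

$$D_k=\int d_ke_k^2,\qquad F_k=\Phi(x_{k+1},d_k)=f(x_{k+1})+\tfrac12D_k . \tag{10}$$

When $\Phi(\cdot,d_k)$ is expanded around $x_{k+1}$, the linear terms cancel. Hence

$$\Phi(x,d_k)\ge F_k+\tfrac12\|A(x-x_{k+1})\|^2 .$$

On the other hand, convexity in $d$ gives $\Phi(x_{k+1},d_{k+1})\le(1-r)F_k+rf(x_{k+1})$. Applying the first inequality at step $k+1$ with $x=x_{k+1}$, we get

$$F_k-F_{k+1}\ge\tfrac r2D_k+\tfrac12\|y_{k+1}-y_k\|^2. \tag{11}$$

Since $F_0\le\Phi(0,d_0)\le B/2$, we have for all $k$

$$f_o\le F_k\le B/2,\qquad \|d_k\|_1\le B,\qquad \|x_{k+1}\|_1\le B/2,\qquad \|y_k\|\le B. \tag{12}$$

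From $b=y_k+M(d_k)y_k$ we obtain $Q(y_k)=\frac12\|y_k\|^2+\int d_k|g_k|^2$, that is,

$$Q(y_k)=F_k+\tfrac12D_k+\int d_ke_k. \tag{13}$$

Inserting this in (3) yields, for every $x\in L^1$,

$$\int(|x|-d_k)e_k\ge F_k-f(x)+\tfrac12\|b-Ax-y_k\|^2. \tag{14}$$

### B. Entropy Balance over a Block

If $K(w,d_k)<\infty$ and $w\lambda_k$ is integrable, (5) gives

$$K(w,d_{k+1})=K(w,d_k)-\int w\lambda_k+\|d_{k+1}\|_1-\|d_k\|_1. \tag{15}$$

We measure the motion of the residual during $\ell$ steps by

$$V(p,\ell)=\sum_{j=p}^{p+\ell-1}\|y_j-y_p\|^2 .$$

*Lemma 1:* Let $v\in H$ and $\gamma=\big||A^*v|-1\big|$. Let $x$ vanish where $\gamma>1/4$, with $\|x\|_1\le B$. Put $w=|x|$, $z=b-Ax$, $G=\int w\gamma^2$ and $K_j=K(w,d_j)$. Assume that $K_p<\infty$ and that $\|y_j-v\|\le\rho\le1/4$ for $p\le j<p+\ell$. Then

$$K_{p+\ell}+r\sum_{j=p}^{p+\ell-1}\Big(F_j-f(x)+\tfrac12\|y_j-z\|^2\Big)\le K_p+L, \tag{16}$$

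where the loss $L$ satisfies both

$$L\le8\ell\,(G+B\rho^2), \tag{17}$$

$$L\le16\ell G+4B\,V(p,\ell)+24(\rho+1/\ell)(K_p+K_{p+\ell}). \tag{18}$$

*Proof:* We work on the set $\{w>0\}$, with $j$ in the block. There $|e_j|\le\gamma+\rho\le1/2$, so that

$$|\lambda_j|\le2(\gamma+\rho)\le1,\qquad|\lambda_j-\lambda_p|\le2\|y_j-y_p\| .$$

Let $\psi(t)=\exp(t)-1-t$. We have $re_j=\lambda_j+\psi(\lambda_j)$, and $\psi(t)\le t^2$ for $|t|\le1$. Since $\|d_{j+1}\|_1-\|d_j\|_1=r\int d_je_j$, (15) gives

$$K_{j+1}\le K_j-r\int(w-d_j)e_j+\int w\lambda_j^2 .$$

By (14), this proves (16) with $L=\sum_j\int w\lambda_j^2$. The bound (17) follows at once.

Let $\bar\lambda$ be the mean of $\lambda_j$ over the block. Then

$$\sum_j\lambda_j^2\le\ell\bar\lambda^2+\sum_j(\lambda_j-\lambda_p)^2\le\ell\bar\lambda^2+4V(p,\ell).$$

Where $\gamma\ge\rho$, we have $\ell\bar\lambda^2\le16\ell\gamma^2$.

Where $\gamma<\rho$, we have $|\bar\lambda|\le4\rho$. Put $\xi_j=\log(d_j/w)$ and $u=\max(|\xi_p|,|\xi_{p+\ell}|)$. By (5), $\ell|\bar\lambda|=|\xi_{p+\ell}-\xi_p|\le2u$. Hence

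$$\ell\bar\lambda^2\le\min(8\rho u,\,4u^2/\ell)\le8(\rho+1/\ell)\min(u,u^2).$$

Now $\min(|t|,t^2)\le3\psi(t)$ for all real $t$. This follows from Taylor's formula for $t\ge-1$ and from convexity for $t<-1$. Since $\int w\,\psi(\xi_j)\le K_j$, integration against $w$ gives (18). $\square$

### C. Convergence of the Residual

Define

$$N=\lceil128B^2\rceil,\qquad\Gamma=768N^2,\qquad c_0=\frac1{200\,\Gamma\,(192N)^2}.$$

*Lemma 2:* Let $s\ge0$ and $T\ge1$ be such that $F_s-F_{s+2T}\le c_0$. Then

$$\|y_j-y_s\|^2\le200\,\Gamma\,(F_s-F_{s+2T})\qquad\text{for }s\le j\le s+T, \tag{19}$$

$$V(s,T)\le\Gamma\,T\,(F_s-F_{s+T}). \tag{20}$$

*Proof:* We use induction on $T$, for all $s$ simultaneously. Put $\Delta=F_s-F_{s+T}$ and $\Delta'=F_s-F_{s+2T}$. By (11) and the Cauchy–Schwarz inequality, $\|y_j-y_s\|^2\le2T\Delta$ for $s\le j\le s+T$. This settles the case $T\le384N^2$.

Let $T>384N^2$. Since $F_k$ is nonincreasing, the induction hypothesis applies to every pair $(t,\ell)$ with $s\le t\le s+T$ and $\ell\le T/2$.

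*Step 1: proof of (19).* Let $T'=\lfloor T/2\rfloor$, and take $t,t'\in[s,s+T]$ with $|t-t'|\le T'/2$. The windows of length $T'$ that start at $t$ and at $t'$ share at least $T'/2$ indices. Therefore

$$\tfrac12T'\,\|y_t-y_{t'}\|^2\le2V(t,T')+2V(t',T')\le4\Gamma T'\Delta'.$$

Any $j\in[s,s+T]$ is reached from $s$ in at most five such moves. This gives (19). In particular, $\|y_j-y_s\|\le\rho:=1/(192N)$ on $[s,s+T]$.

*Step 2: the comparison point.* Take $v=y_s$ in Lemma 1, so that $\gamma=|e_s|$. Let $x$ equal $x_{s+1}$ where $\gamma\le1/4$, and zero elsewhere. Recall that $|x_{s+1}|=d_s(1+e_s)$, and that $D_s\le2B\Delta$ by (11).

We use $(1+t)\log(1+t)-t\le t^2$ where $\gamma\le1/4$. Elsewhere we use $1\le16\gamma^2$ and $1+\gamma\le20\gamma^2$. This gives

$$G\le\tfrac52B\Delta,\qquad K_s\le32B\Delta,\qquad u:=\|x-x_{s+1}\|_1\le40B\Delta .$$

Moreover $u\le B/2$, $\|z-y_s\|\le u$ and $f(x)\le f(x_{s+1})+Bu+u^2/2$. Hence

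$$\|z-y_s\|^2\le20B^2\Delta,\qquad f(x)-F_j\le81B^2\Delta\quad\text{for }s\le j\le s+T.$$

*Step 3: proof of (20).* Cut $[s,s+T)$ into $N$ blocks with lengths between $T/(2N)$ and $2T/N$. By the induction hypothesis, their quantities $V(p,\ell)$ add up to at most $2\Gamma T\Delta/N$.

Let $\bar K$ be the largest value of $K_j$ at an endpoint of a block. It is finite by (16) and (17). The last terms of (18) add up to at most

$$48N(\rho+2N/T)\bar K\le\bar K/2 .$$

Summing (16) up to any endpoint $t$, we obtain

$$K_t+\frac r2\sum_{j=s}^{t-1}\|y_j-z\|^2\le R+\frac{\bar K}2,\qquad R=\Big(153B^2+\frac{8B\Gamma}N\Big)T\Delta .$$

Maximizing over $t$ gives $\bar K\le2R$. Taking $t=s+T$ then gives $\sum_j\|y_j-z\|^2\le4BR$. Finally,

$$V(s,T)\le8BR+2T\|z-y_s\|^2\le\Big(1264B^3+\frac{64B^2\Gamma}N\Big)T\Delta\le\Gamma T\Delta .\qquad\square$$

We now prove parts (a) and (b) of Proposition 1. Let $F_\infty=\lim F_k$. For $s$ large, Lemma 2 applies for every $T$, so that

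$$\|y_j-y_s\|^2\le200\,\Gamma(F_s-F_\infty)\qquad\text{for all }j\ge s .$$

Thus $y_k$ is a Cauchy sequence. Let $y_\infty$ be its limit. Then $g_k$ tends uniformly to $g_\infty=A^*y_\infty$. Since $D_k\to0$ and $|\int d_ke_k|\le\sqrt{BD_k}$, (10) and (13) give

$$\lim f(x_k)=F_\infty=Q(y_\infty).$$

Choose $s$ such that $\|y_j-y_\infty\|\le1/2$ for all $j\ge s$. As in [1], a violated optimality condition would make the weights grow. For $\eta>0$, consider

$$E=\{d_s>0,\ |g_\infty|\ge1+2\eta\}.$$

On $E$ the weights stay positive, and they are eventually multiplied by at least $1+r\eta$ at each step. By (12), $E$ is a null set.

Hence $|g_\infty|\le1$ where $d_s>0$. By (3), $f(x)\ge Q(y_\infty)$ for every $x$ that vanishes wherever $d_s$ does. The iterates $x_k$ with $k>s$ are such points, which proves (a).

Under the assumption of (b), we get $y_\infty\in Y$ and $Q(y_\infty)=f_o\ge Q(y_o)$. Thus $y_\infty=y_o$, which proves (b).

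Applying (b) with $r=1/2$ and any positive $d_0$ shows that $f_o=Q(y_o)$ always holds. Then (3) gives

$$f(x)-f_o\ge\tfrac12\|b-Ax-y_o\|^2+\int|x|\,(1-|g_o|). \tag{21}$$

It also shows that $x$ is a minimizer if and only if $Ax=b-y_o$ and $x=|x|g_o$.

From now on we write $\varepsilon_k=F_k-f_o$. This sequence is nonincreasing, and (10) and (21) give

$$\tfrac12\|y_k-y_o\|^2\le f(x_{k+1})-f_o\le\varepsilon_k .$$

### D. Behavior Near the Optimum

Let $J$ be the least power of two with $J\ge64B^2\Gamma$. Put

$$P=(500J)^2,\qquad c_1=\min\{c_0,\ 1/(256B^2P)\}.$$

*Lemma 3:* If $\varepsilon_s\le c_1$, then for all $x\in L^1$ and $T\ge1$,

$$S:=\sum_{j=s}^{s+T-1}\varepsilon_j\le C\big[1+K(|x|,d_s)+T(f(x)-f_o)\big]. \tag{22}$$

*Proof:* We may assume that the entropy is finite and that $T$ is a power of two. We may also assume that $\delta=f(x)-f_o\le c_1$, since otherwise $S\le T\delta$. Then $f(x)\le B$. We count time from $s$, that is, we take $s=0$ in the notation.

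Take $v=y_o$ in Lemma 1, so that $\gamma=1-|g_o|$. As comparison point, take $x'$ equal to $x$ where $\gamma\le1/4$ and zero elsewhere. By (21), $G\le\delta$ and $\|x-x'\|_1\le4\delta$. Hence $f(x')-f_o\le C\delta$. Also $K(|x'|,d_0)\le K(|x|,d_0)+B$.

Let $t_0$ be the least power of two with $t_0\ge P(S+1)$. Then $t_0c_1\le(S+1)/(128B^2)$. If $T\le t_0$, this gives $S\le1$ and we are done.

Otherwise, take $[0,t_0)$ as a first block. By (17) with $\rho^2=2c_1$, its loss is at most $8t_0\delta+r(S+1)/8$.

Next, for $t=t_0,2t_0,\dots,T/2$, cut $[t,2t)$ into $J$ blocks of length $t/J$. On these blocks we use (18) with

$$\rho=\sqrt{2\varepsilon_t}\le\min\big(1/4,\sqrt{2S/t}\big).$$

By (20), their quantities $V(p,\ell)$ add up to at most

$$\frac{\Gamma t}J\,\varepsilon_t\le\frac{2\Gamma}J\sum_{t/2\le j<t}\varepsilon_j .$$

Over all $t$, the middle terms of (18) thus contribute at most $8B\Gamma S/J\le rS/8$. If $\bar K$ is the largest entropy at an endpoint of a block, the last terms contribute at most

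$$48J\bar K\sum_t\Big(\sqrt{2S/t}+\frac Jt\Big)\le48J\Big(\frac5{\sqrt P}+\frac{2J}P\Big)\bar K\le\frac{\bar K}2 .$$

Summing (16) up to any endpoint $t$ therefore gives

$$K_t+r\sum_{j<t}\varepsilon_j\le R+\frac{\bar K}2,\qquad R=K(|x|,d_0)+C(1+T\delta)+\frac{rS}4 .$$

As before, $\bar K\le2R$, and then $rS\le2R$. This implies (22). $\square$

### E. Convergence of the Iterates

We prove Proposition 1(c). Put $w=|x_o|$. Since the entropies are finite, $x_o$ vanishes wherever some $d_k$ does. Hence $\varepsilon_k\to0$ by (a), and Lemma 3 with $x=x_o$ gives $\sum\varepsilon_k<\infty$.

Consider indices $j<t$ so large that $\|y_j-y_o\|\le1/2$. Put $u_j=\Re(\bar g_o(g_j-g_o))$. Since $|g_o|\le1$ and $|g_j-g_o|^2\le2\varepsilon_j$, we have on all of $\Theta$

$$\lambda_j\le re_j\le\tfrac r2(|g_j|^2-1)\le ru_j+\varepsilon_j .$$

Where $w>0$ we have $|g_o|=1$, and therefore

$$\lambda_j\ge re_j-e_j^2\ge ru_j-2\varepsilon_j .$$

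Furthermore, $A\big((d_t-w)g_o\big)=M(d_t)y_o-(b-y_o)=(I+M(d_t))(y_o-y_t)$. Hence

$$\int(d_t-w)u_j\le(1+B)\|y_t-y_o\|\,\|y_j-y_o\|\le2(1+B)\varepsilon_j .$$

These three bounds give $\int(d_t-w)\lambda_j\le6B\varepsilon_j$. We combine this with the three-point identity for relative entropy [16]. For large $s<t$,

$$K(d_t,d_s)+K(w,d_t)-K(w,d_s)=\sum_{j=s}^{t-1}\int(d_t-w)\lambda_j\le6B\sum_{j=s}^{t-1}\varepsilon_j .$$

With $\kappa_s=K(w,d_s)+6B\sum_{j\ge s}\varepsilon_j$, this reads $0\le K(d_t,d_s)\le\kappa_s-\kappa_t$. The nonnegative sequence $\kappa_s$ is thus eventually nonincreasing, and it converges.

Since $\int(\sqrt{d_t}-\sqrt{d_s})^2\le K(d_t,d_s)$, the sequence $\sqrt{d_k}$ converges in $L^2$. Hence $d_k$ and $x_{k+1}=d_kg_k$ converge in $L^1$. The limit is a minimizer because $f$ is continuous. This completes the proof of Proposition 1. $\square$

### F. Global Rate

It remains to bound the time needed to reach the level $c_1$. Put $\eta=c_1/(16B)$ and $c_2=\eta^2/(200\Gamma)$.

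*Lemma 4:* Let $f(x)\le f_o+c_1/2$. If $\varepsilon_s>c_1$ and $F_s-F_{s+2T}\le c_2$ with $T\ge1$, then $T\le C(1+K(|x|,d_s))$.

*Proof:* Put $w=|x|$, so that $\|w\|_1\le B$. By (11), $|\int d_se_s|\le B\sqrt{2c_2}\le c_1/4$. Then (14) gives $\int we_s\ge c_1/4=4B\eta$. Since $e_s\le B$, the set $E=\{e_s\ge2\eta\}$ satisfies $\int_Ew\ge2\eta$.

By (19), $e_j\ge\eta$ on $E$ for $s\le j<s+T$. We apply (15) to $w1_E$ and use $K(w1_E,d_s)\le K(w,d_s)+\|d_s\|_1$. This gives

$$0\le K(w1_E,d_{s+T})\le K(w,d_s)+B-2\eta T\log(1+\eta/B).\qquad\square$$

We can now prove Proposition 2. By (15), every $x\in L^1$ satisfies

$$K(|x|,d_k)\le K(|x|,d_0)+B+k\Lambda(x). \tag{23}$$

Let $s_*$ be the first index with $\varepsilon_{s_*}\le c_1$. Take any $x'$ with $f(x')\le f_o+c_1/2$ for which $\Lambda(x')$ and $K'=1+K(|x'|,d_0)$ are finite.

By Lemma 4 and (23), from any time $s<s_*$ the sequence $F_k$ drops by more than $c_2$ within $C(K'+s\Lambda(x'))$ steps. During such a drop, $K'+s$ is multiplied by at most $C(2+\Lambda(x'))$. By (12), there are at most $B/(2c_2)$ successive drops. Hence

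$$s_*\le(2+\Lambda(x'))^C\,\big(1+K(|x'|,d_0)\big). \tag{24}$$

Next, for every $x\in L^1$ and $k\ge1$,

$$f(x_k)-f_o\le C\Big[f(x)-f_o+\frac{1+K(|x|,d_0)+s_*(1+\Lambda(x))}k\Big]. \tag{25}$$

For $k\le2s_*$ this follows from (12). For $k>2s_*$, apply Lemma 3 with $s=s_*$ and $T=k-s_*$, and use (23) together with $f(x_k)-f_o\le\varepsilon_{k-1}\le S/T$.

If $f(x)\le f_o+c_1/2$, then (24) with $x'=x$ and (25) give (9). Otherwise (9) follows from (12). $\square$

*Remark 1:* Consider a dictionary of $m$ atoms, with $d_0(i)=1/m$. Let $0<\beta\le1$, and suppose that $d_{k+1}(i)\ge\beta d_k(i)$ for all $k$ and all $i$ in the support of some minimizer $x_o$. This is a quantitative form of the assumption of [1]. For $r<1$ it always holds, with $\beta=1-r$. Since $K(|x_o|,d_0)\le B\log(Bm)+1$ and $\Lambda(x_o)\le B\log(1/\beta)$, (9) becomes

$$f(x_k)-f_o\le\Big(2+\log\frac1\beta\Big)^C\,\frac{\log2m}k. \tag{26}$$

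No coherence, conditioning or complementarity parameter appears in this bound.

## IV. THE CASE OF CONTINUOUS DICTIONARIES

### A. Analytic Dictionaries

For $r=1$ and a finite dictionary, the absence of zero components is an assumption on the whole trajectory. For an analytic dictionary it can be dropped.

*Corollary:* Let $\Theta$ be a torus or a connected open subset of $\mathbb R^p$, with Lebesgue measure. Assume that $A^*y$ is real analytic for every $y\in H$. Then, for every $b$ and every $x_0\in L^1$ that is nonzero almost everywhere, $f(x_k)\to f_o$ and $b-Ax_k\to y_o$.

*Proof:* Each $g_k$ vanishes either on a null set or identically. If no $g_k$ vanishes identically, Proposition 1(b) applies. If $g_k\equiv0$ for some $k$, then $y_k=b$ and $A^*b=0$. In that case $y_o=b$, and every iterate after $x_0$ equals the minimizer $0$. $\square$

### B. Spectral Analysis Without a Grid

Let $\Theta=\mathbb R/\mathbb Z$ and $H=\mathbb C^n$ with $n\ge2$, and take

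$$a(\theta)=n^{-1/2}\big(1,e^{2\pi i\theta},\dots,e^{2\pi i(n-1)\theta}\big)^T .$$

This is the dictionary of the simulations in [1], with the frequency grid removed. The matrix $M(d_k)$ is Toeplitz, and we assume that its entries are integrated exactly. The criterion extends to complex measures, with the total variation in place of $\|x\|_1$ [5], [6].

*Proposition 3:* Let $r=1$ and let $x_0$ be a positive constant. For every $b\in\mathbb C^n$, the measures $x_k(\theta)\,d\theta$ converge weakly to a minimizer of $f$ over all measures. Moreover,

$$f(x_k)-f_o\le n^C\,\frac{\log2k}k\qquad\text{for all }k\ge1, \tag{27}$$

where $C$ depends only on $x_0$ and on a bound for $\|b\|$.

*Proof:* Here the constants may depend on $x_0$ as well as on $B$.

The identity (3) holds for measures, and $|g_o|\le1$ everywhere by continuity. Hence $f\ge f_o$ on measures. By the Corollary and lower semicontinuity, every weak cluster point of the bounded sequence $x_k\,d\theta$ is a minimizer. Let $\mu$ be one of them.

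If $\|b\|\le1$, then $b\in Y$ and $0$ is a minimizer. Propositions 1(c) and 2, applied to this minimizer, give the result. We assume from now on that $\|b\|>1$.

*Step 1: the shrinkage.* We have $\|y_k\|\ge1/(1+B)$. By Parseval's identity, $\sup|g_k|\ge1/((1+B)\sqrt n)$.

The function $g_k$ is a polynomial of degree less than $n$ in $\zeta=e^{-2\pi i\theta}$. Each of its roots $\zeta_l=|\zeta_l|e^{-2\pi i\theta_l}$ satisfies $|\zeta-\zeta_l|\ge(1+|\zeta_l|)|\sin\pi(\theta-\theta_l)|$. Therefore

$$|g_k(\theta)|\ge\sup|g_k|\,\prod_l|\sin\pi(\theta-\theta_l)| .$$

Since $|\sin\pi t|\ge2|t|$ for $|t|\le1/2$, the mean of $-\log|\sin\pi t|$ over an arc of length $\tau\le1$ is at most $1+\log(1/\tau)$. Thus, for every such arc $I$ and every $k$,

$$\frac1\tau\int_I\max(-\lambda_k,0)\le Cn\log\frac2\tau. \tag{28}$$

*Step 2: the rate.* Following [15], we compare with a smoothed minimizer. Let $\chi_\tau$ be the uniform probability density on $[-\tau/2,\tau/2]$, and put $x^\tau=\mu*\chi_\tau$. Then $|x^\tau|\le|\mu|*\chi_\tau\le B/\tau$. Since $a$ is $2\pi n$-Lipschitz, and by (28),

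$$f(x^\tau)-f_o\le Cn\tau,\qquad K(|x^\tau|,d_0)\le C\log\frac2\tau,\qquad\Lambda(x^\tau)\le Cn\log\frac2\tau .$$

Taking $x'=x^\tau$ in (24), with $\tau$ a small enough constant multiple of $1/n$, gives $s_*\le n^C$. Taking $x=x^{1/k}$ in (25) then gives (27).

*Step 3: the whole sequence.* By (3), the minimizers are the measures $g_o\nu$, where $\nu\ge0$ is carried by $\{|g_o|=1\}$ and $A(g_o\nu)=b-y_o$. If there is only one, weak convergence follows.

Suppose that $|g_o|\not\equiv1$. The nonnegative trigonometric polynomial $1-|g_o|^2$ then has fewer than $n$ distinct zeros. The corresponding atoms are linearly independent, so the minimizer is unique.

Suppose that $|g_o|\equiv1$. Then $g_o$ is a monomial, and the constraint prescribes the Fourier coefficients of $\nu$ of orders $-q,\dots,q$, for some $q<n$. We use the classical alternative for this moment problem (see, e.g., [17]). If the Toeplitz matrix of these coefficients is singular, $\nu$ is unique. If it is positive definite, there is a solution with a continuous positive density, namely the autoregressive spectrum.

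In this last case $f$ has a bounded minimizer $x_o\in L^1$. By (28) with $\tau=1$ and by (23), all the entropies $K(|x_o|,d_k)$ are finite. Proposition 1(c) then gives convergence in $L^1$. $\square$

## V. TWO EXAMPLES

### A. A Finite Dictionary

Fix $k\ge1$ and $m\ge3$, and put $\delta=1-(m-1)^{-1/k}$. Take $H=\mathbb R$, $b=2$ and $d_0(i)=1/m$, with $a(1)=1$ and $a(i)=1-\delta$ for $i\ge2$. Then $y_o=1$, and the minimizer is supported on the first atom. Since $\|d_j\|_1\le5$, we have $y_j\ge1/3$, so Remark 1 applies with $\beta=1/3$.

At each step, the ratio of the $i$th weight to the first is multiplied by at least $1-\delta$. Hence $x_k(i)\ge(1-\delta)^kx_k(1)$, and the atoms $i\ge2$ carry at least half of $\|x_k\|_1$. With $u=Ax_k\le\|x_k\|_1$, (21) gives

$$f(x_k)-f_o\ge\tfrac12(1-u)^2+\tfrac12\delta u\ge\frac\delta4\ge\frac18\min\Big\{1,\frac{\log(m-1)}k\Big\}.$$

For $k\ge\log m$, the order $\log m/k$ in (26) therefore cannot be improved uniformly over dictionaries.

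### B. A Single Complex Exponential

In Proposition 3, take $n=2$ and $b=2a(0)$. Then $y_o=a(0)$ and $|g_o(\theta)|=|\cos\pi\theta|$. When $d$ is even, $a(0)$ is an eigenvector of $M(d)$. By induction, $y_k$ is a multiple of $a(0)$ and $|x_k|$ is proportional to $|\cos\pi\theta|^k$.

The mean of $\sin^2\pi\theta$ under this density is $1/(k+2)$, and $1-|g_o|\ge\frac12\sin^2\pi\theta$. If $\|x_k\|_1\ge1/2$, the last term of (21) is thus at least $1/(4(k+2))$. Otherwise the first term is at least $1/8$. In both cases

$$f(x_k)-f_o\ge\frac1{4(k+2)},$$

so the dependence on $k$ in (27) is sharp up to the logarithm.

## VI. CONCLUDING REMARKS

The convergence of (2) does not depend on the fixed points being finite in number. The residual converges for every bounded dictionary and from every start. The only obstacle to optimality is the exact loss of atoms during finitely many initial steps. For analytic dictionaries, with a start that is nonzero almost everywhere, this obstacle disappears.

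Some limitations remain. The constants are independent of the dictionary but very large, since the exponent $C$ produced by the proof of (9) grows like a power of $B$. The bounds thus describe the dependence on $k$, $m$ and $n$ rather than practical iteration counts, and they do not cover $h=0$. We have not determined whether the logarithm in (27) is necessary. Quadrature errors and time-varying data are also left for further work.
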